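# Causal structure discovery in clinical time series under unrecorded optimal treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Clinical time series are collected while patients are being treated, so a graph learned from them mixes physiology with the clinicians' responses. We ask whether the physiological graph can be recovered when treatment is a deterministic feedback that is never recorded.

**Results:** We model physiology as a diffusion with constant nondegenerate noise and a smooth, Lipschitz, acyclic drift in which each variable is self-restoring at large deviations. Treatment acts on every variable. It minimizes an unknown sum of single-variable costs plus a quadratic effort with known relative weights. We prove that if a resting state is known, or if parents act additively, then the graph and all direct effects are identified by the population law of two noisy measurements per variable, taken at noninformative random times. The mechanisms are nonparametric, and no faithfulness assumption is made. The effort weights need not be known when degrees are below a quarter of the number of variables and the treated drift couples all pairs.

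For stationary linear models with known effort weights, we also allow untreatable variables or delayed effects, each under a sign condition. When all variables are treatable and there are no delays, we give a polynomial-time estimator. Its required cohort size is logarithmic in the number of variables, for fixed bounds on signal strength, conditioning and design.

**Conclusion:** Under these assumptions, optimality of treatment can replace both randomization and treatment records in causal structure discovery.

## 1 Introduction

Care in an intensive care unit is a feedback loop. When blood pressure falls, the vasopressor dose goes up. The record therefore associates high doses with low pressure, although the drug raises pressure. A graph fitted to such records may forecast well and still misstate the effect of every action.

Lerner et al. [1] met this problem with StructGP, a Gaussian process convolution model for irregular clinical time series. They proved that its ordered graph is identifiable. On a septic shock cohort, however, the fitted graph contained a negative arrow from blood pressure to norepinephrine, opposite to physiology in both direction and sign. They attributed it to dose adjustment and left open the conditions under which a learned graph is causal.

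The usual remedies rely on treatment being recorded and varying for reasons unrelated to the patient's state [2]. Without further assumptions, a trajectory under unrecorded feedback reveals only the sum of the physiological drift and the treatment rule.

In this work, we use the fact that treatment has a purpose. We assume that it is optimal for some cost, which the analyst does not know. Optimality alone is insufficient, even for stationary linear systems [3]. We show that it becomes sufficient in a nonparametric class of acyclic, self-restoring physiologies. The cost must be a sum over variables, every variable must be treatable with known relative effort, and either a resting state is known or parents act additively.

The argument has two parts. An optimal treatment is a gradient, so it preserves the curl of the drift. The curl locates the edges, but cannot tell an edge from its reversal with the opposite sign. This is the same kind of ambiguity as in [1]. We resolve it by showing that a reversed edge would produce a nonzero bounded solution of an elliptic equation that has none.

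Our contributions are this nonparametric identifiability theorem, conditions under which the effort weights are identified too, and three results for linear models that cover untreatable variables, delays and finite cohorts.

## 2 Methods

### 2.1 A model of treated patients

#### 2.1.1 Physiology

A patient's state $X_t\in\mathbb R^k$ has one coordinate per clinical variable, or *task*. On a window $[0,T]$ it satisfies

$$dX_t=\{f(X_t)+U_t\}\,dt+dB_t. \tag{1}$$

Here $f$ is the physiology and $U$ is the treatment. The Brownian motion $B$ is independent of $X_0$ and has an unknown covariance matrix $a\succ0$. Correlated noise is allowed, and the law of $X_0$ is arbitrary.

The *physiological graph* $\mathcal G$ has an edge $u\to v$, for $u\ne v$, when the direct effect $\partial_uf_v$ is not identically zero. It is the causal graph, in the sense of [4], of a patient whose treatment is prescribed externally.

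**Assumption 1 (Physiology).** The map $f$ is smooth with bounded first derivatives, and $\mathcal G$ is acyclic. There are $\lambda,C>0$ such that

$$f_v(x+se_v)-f_v(x)\le C-\lambda s\qquad\text{for all }v,\ x,\text{ and }s\ge0. \tag{2}$$

Condition (2) restricts only large deviations. A task may have several stable states, as with $f_v(x)=-x_v+2\tanh x_v$.

#### 2.1.2 Treatment

Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ contain positive *effort weights*, so that tasks with large $\gamma_v$ are cheap to treat. The clinician minimizes

$$\mathbb E\int_0^T\sum_{v=1}^k\Big\{q_v(t,X_{v,t})+\frac{U_{v,t}^2}{2\gamma_v}\Big\}\,dt$$

plus an arbitrary expected terminal cost. We express optimality through the Hamilton–Jacobi–Bellman equation.

**Assumption 2 (Optimal treatment).** The treatment is $U_t=-\Gamma\nabla V(t,X_t)$, where $V$ is a smooth solution of

$$\partial_tV+\tfrac12\operatorname{tr}(a\nabla^2V)+f\cdot\nabla V-\tfrac12\nabla V^\top\Gamma\nabla V+\sum_vq_v(t,x_v)=0 \tag{3}$$

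on $[0,T]\times\mathbb R^k$, and the resulting process does not explode.

The costs $q_v$ are unknown and need not be convex. Minimization of a long-run average cost is the case $V(t,x)=V_0(x)-ct$. We call a model satisfying Assumptions 1 and 2 *admissible*, and write

$$b=f-\Gamma\nabla V$$

for its *treated drift*.

#### 2.1.3 Observations

**Assumption 3 (Observation design).** Each task is measured twice per patient. The $2k$ measurement times are independent of $X$ and have a positive joint density on $[0,T]^{2k}$. Measurements carry independent centered Gaussian errors with unknown task-specific variances.

Further measurements can be ignored. The treatment $U$ is never observed. The *observation law* is the joint law of one patient's measurement times and values.

### 2.2 Gaussian process models

#### 2.2.1 Linear mechanisms

A *linear model* has $f(x)=Ax$, where $A$ has a negative diagonal and acyclic off-diagonal support. Its state cost is $\frac12x^\top Qx$, with $Q\succeq0$ diagonal, and the long-run average cost is minimized. The treated drift is $Kx$ with $K=A-\Gamma P$. Here $P$ is the unique symmetric solution of

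$$A^\top P+PA-P\Gamma P+Q=0 \tag{4}$$

for which $K$ is stable [5]. This definition also makes sense when some $\gamma_v$ vanish, and we call those tasks *untreatable*.

When $\Gamma\succ0$, equation (4) says that a stable matrix $K$ is the treated drift matrix exactly when

$$\Gamma^{-1}(A-K)\ \text{is symmetric},\qquad K^\top\Gamma^{-1}K=A^\top\Gamma^{-1}A+Q. \tag{5}$$

#### 2.2.2 Delayed mechanisms

A *delayed model* is the stationary solution of

$$dX_{v,t}=\Big\{-\lambda_vX_{v,t}+\sum_{u\ne v}\int_{[0,\infty)}X_{u,t-s}\,\beta_{vu}(ds)+U_{v,t}\Big\}dt+dB_{v,t}. \tag{6}$$

The rates $\lambda_v$ are positive. The kernels $\beta_{vu}$ are finite signed measures, and the graph of nonzero kernels is acyclic. The treatment minimizes $\mathbb E[X_t^\top QX_t+U_t^\top\Gamma^{-1}U_t]$ among rules $U_t=\int_{-\infty}^t\kappa(t-s)\,dB_s$ with square-integrable $\kappa$. Both $Q\succeq0$ and $\Gamma\succ0$ are diagonal. The treated process is then a process convolution with one-sided nonparametric filters.

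### 2.3 Learning the graph

Consider a linear model with known $\Gamma\succ0$, and choose units in which $\Gamma=I$. By (5), $K-K^\top=A-A^\top$, and $K^\top K$ agrees with $A^\top A$ off the diagonal. Given an estimate $\widehat K$ and a lower bound $\alpha$ on the absolute edge weights, we remove sinks one at a time.

**Algorithm 1.**

1. Form $\widehat\Omega=\widehat K-\widehat K^\top$ and set its entries of modulus at most $\alpha/2$ to zero. Put $\widehat N=\widehat K^\top\widehat K$ and $R=\{1,\dots,k\}$.
2. Choose $v\in R$ such that $\widehat\Omega_{vu}\widehat N_{vu}<0$ for every $u\in R$ with $\widehat\Omega_{vu}\ne0$. Declare these $u$ the parents of $v$. If there is no such $v$, report failure.
3. Remove $v$ from $R$ and subtract $\widehat\Omega_{vu}\widehat\Omega_{vw}$ from $\widehat N_{uw}$ for all $u,w\in R$. Return to step 2 until $R$ is empty.

Section A.5 constructs $\widehat K$ from the irregular measurements by a linear program.

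## 3 Results

Formal statements and complete proofs are given in the Analysis appendix.

### 3.1 Nonlinear physiology

Our main result, Theorem 1, concerns admissible models observed under Assumption 3, with $\Gamma$ known up to a common factor. Suppose either that a resting state of the untreated physiology is known, or that distinct parents of a task do not interact. Then **the observation law identifies the physiological graph and every direct effect $\partial_uf_v$, $u\ne v$**. This holds at every strength of treatment and for every such model, with no exceptional set of parameters.

With a known resting state, the whole mechanism $f_v$ is identified for each task that responds to a parent on a dense set of its own levels. So are the unrecorded treatment rule and the cost of that task, the latter up to normalization. The mechanism of a root is not identified in general. For a single linear task with $\Gamma=1$, the data determine only $A^2+Q$.

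The same theorem removes survivorship bias when the noise is uncorrelated and the hazard of leaving the cohort is a sum over tasks (Corollary 1).

### 3.2 Unknown effort weights

If each task has at most $d$ neighbors, $k>4d$, and the treated drift couples all pairs of tasks, then $\Gamma$ is identified up to a common factor (Proposition 1). The coupling condition is a property of the observation law. It holds for almost every linear model on a connected graph with $\Gamma,Q\succ0$. In these models the graph of the treated drift is complete, so even its perfect recovery would reveal nothing about the physiological edges.

### 3.3 Gaussian process models

The next three results take $\Gamma$ as known up to a common factor.

In linear models, most tasks may be untreatable. The graph and its weights are identified if each non-root task has a treatable ancestor whose paths to it all have the same sign (Theorem 2). If the skeleton is a tree, it is enough that the roots be treatable.

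In delayed models, the spectral density identifies the graph and all kernels if each non-root task has an incoming kernel of constant sign (Theorem 3). Pure delays and truncated Gaussian filters have this property.

For linear models with all tasks treatable, Algorithm 1 recovers the graph from $O(\log k)$ patients, for fixed bounds on edge weights, decay rates, matrix norms and design (Theorem 4). The guarantee tolerates slightly suboptimal linear treatment rules.

### 3.4 Necessity of the structural assumptions

Table 1 lists five systems with the same treated drift matrix

$$K=\begin{pmatrix}-3&-1\\1&-5\end{pmatrix}.$$

The first satisfies our assumptions and has the single edge $1\to2$. Each of the others has a different graph and violates one assumption. Section A.1 gives a further counterexample in which parents interact and no resting state is known.

| Assumption dropped | $A$ | $\Gamma$ | $Q$ |
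|---|---|---|---|
| None | $\begin{pmatrix}-1&0\\2&-1\end{pmatrix}$ | $I$ | $\operatorname{diag}(5,25)$ |
| Self-restoration | $\begin{pmatrix}1&-2\\0&1\end{pmatrix}$ | $I$ | $\operatorname{diag}(9,21)$ |
| Additive cost | $\begin{pmatrix}-1&-2\\0&-1\end{pmatrix}$ | $I$ | $\begin{pmatrix}9&-4\\-4&21\end{pmatrix}$ |
| Known effort weights | $\begin{pmatrix}-1&-4/3\\0&-1\end{pmatrix}$ | $\operatorname{diag}(1,3)$ | $\operatorname{diag}(25/3,65/9)$ |
| Acyclicity | $K$ | $I$ | $0$ |

**Table 1.** Observationally equivalent systems. Each row satisfies (5).

## 4 Discussion

Two linear tasks with $\Gamma=I$ show why direction can be recovered. An edge $1\to2$ of weight $w$ has the same curl as an edge $2\to1$ of weight $-w$. By (5), the first explanation gives $(K^\top K)_{12}=A_{22}w$ and the second gives $(K^\top K)_{12}=-A'_{11}w$. Hence $A'_{11}=-A_{22}>0$, and the reversed explanation requires a task that diverges when left untreated. Lemma 2 is the nonlinear counterpart of this calculation.

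Ignoring treatment can reverse a whole StructGP graph. Consider an instantaneous acyclic system $Y=WY+Z+U$, where each $Z_v$ is an independent white noise convolved with a Gaussian filter of unit amplitude. If $U$ minimizes $|Y|^2+\rho|U|^2$ at each time, then, with $M=I-W$,

$$Y/\rho=(I+\rho M^\top M)^{-1}M^\top Z\ \longrightarrow\ (I-W^\top)Z\qquad(\rho\to0).$$

The limit is an anchored StructGP with inter-task matrix $-W^\top$. Its graph is identifiable by [1], yet every arrow has the opposite direction and sign. The norepinephrine arrow in [1] is thus the kind of error that tight treatment can produce systematically.

### 4.1 Related work

The closest work is inverse optimal control with unknown dynamics. Geadah et al. [3] show that stationary linear-quadratic systems are not identifiable from closed-loop states without further information. They improve recovery through measured inputs or a finite horizon. Yu and Ni [6] develop an identifiability theory for the finite-horizon linear-quadratic problem. Theorem 1 uses acyclicity with an unknown ordering instead. It applies to stationary policies and to nonparametric dynamics and costs.

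Causal semantics for stochastic differential equations are developed in [4, 7]. Schwank and Drton [8] recover nonparametric acyclic drifts from steady-state observations. Their target is the drift of the observed process, which in our setting is $b$ and is typically cyclic. Schneider et al. [9] study continuous-time treatment optimization from recorded treatments. Apparent reversals under regulation are known in perfectly adapted systems [10] and in monetary policy [11]. Zheng et al. [12] identify selection structure in sequential data under faithfulness and graphical restrictions.

Several ingredients are classical. Equation (5) is a form of Kalman's return-difference identity [13]. The curl and the quantity in (9) correspond, when $a=\Gamma$, to Clark's reciprocal characteristics [14]. The passage from conditioning to control is Fleming's logarithmic transformation [15]. Vanishing theorems based on contracting stochastic flows appear in [16]. Recursive removal of roots or sinks is used in [1, 17], and our linear program is modeled on [18]. To our knowledge, it has not been shown before that these invariants determine an unknown acyclic graph and its mechanisms.

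## 5 Limitations and perspectives

Optimality is a strong assumption. Our clinician sees the current state without delay and acts on the true physiology. We prove robustness to suboptimal treatment only for linear rules in linear models.

Theorems 1, 3 and 4 require every task to be treatable. Physiological cycles and informative measurement times are excluded, and hidden common causes are covered only through correlated noise. The nonlinear and delayed results are population statements. The constants in Theorem 4 are not optimized, and we report no experiments.

Our results do not give a causal meaning to the symmetric filters of StructGP itself. They suggest fitting one-sided filters with an explicit treatment layer, as in (6).

## 6 Conclusion

Treatment can turn a sparse physiological graph into a complete graph of observed dependencies. Under the conditions of Theorem 1, it nevertheless preserves all the information needed to recover the physiological edges, their directions and their effects. Within this class, causal structure can be learned from passive, irregular and noisy records that contain no treatment data.

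## Appendix: Analysis

Primes always denote a competing model. Replacing $(V,q,\Gamma)$ by $(cV,cq,\Gamma/c)$, for $c>0$, preserves (3) and the treated drift. We therefore take proportional effort matrices to be equal. When $\Gamma\succ0$, the change of units $x_v\mapsto x_v/\sqrt{\gamma_v}$ then gives $\Gamma=I$ and preserves all assumptions.

A set of tasks is *ancestral* if it contains the parents of its members. A smooth function is *additive* if its mixed second derivatives vanish.

### A.1 Identifiability of the physiological graph

**From the observation law to the treated drift.**

**Lemma 1.** *Under Assumption 3, the observation law determines $a$ and $b$.*

*Proof.* The conditional characteristic function of the measurements is continuous in the measurement times, so it is determined for all times. Take the two times of task $v$ equal, the corresponding arguments opposite, and all other arguments zero. This isolates the error variance of task $v$. Dividing out the errors gives the law of $(X_s,X_t)$ for all $s,t$.

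Let $g$ be bounded and continuous, and let $h$ be smooth with compact support. Itô's formula gives

$$\lim_{t\downarrow s}\frac{\mathbb E[g(X_s)\{h(X_t)-h(X_s)\}]}{t-s}=\mathbb E\big[g(X_s)\,\mathcal L_sh(X_s)\big],$$

where $\mathcal L_sh=\frac12\operatorname{tr}(a\nabla^2h)+b(s,\cdot)\cdot\nabla h$. For $s>0$, the law of $X_s$ has full support, because the noise is additive and nondegenerate. The continuous function $\mathcal L_sh$ is therefore determined everywhere, and so are its coefficients. ∎

**A Liouville property.** Write $x=(y,z)\in\mathbb R^2\times\mathbb R^m$, with $m\ge0$.

**Lemma 2.** *Let $a\succ0$. Let $F=(F_1,F_2)$ be smooth with bounded first derivatives. Suppose that $F_1$ and $F_2$ satisfy (2) in the directions $e_1$ and $e_2$ respectively, and that $\partial_1F_2=-\partial_2F_1$. Then every bounded smooth solution of*

$$\tfrac12\operatorname{tr}(a\nabla^2\omega)+\partial_1(F_1\omega)+\partial_2(F_2\omega)=0 \tag{7}$$

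*is identically zero.*

*Proof.* *Step 1: contraction at large distances.* Integrating (2) gives, for every real $r$,

$$\int_0^rF_i(x+se_i)\,ds\le rF_i(x)+C|r|-\lambda r^2/2.$$

Fix $z$ and two points $y$ and $y+\delta$. For $i=1,2$, apply this inequality at $y$ with $r=\delta_i$ and at $y+\delta$ with $r=-\delta_i$.

Since $\partial_1F_2=-\partial_2F_1$, there is a function $\chi$ on $\mathbb R^2$ with $\partial_1\chi=-F_1$ and $\partial_2\chi=F_2$. The four integrals are the increments of $\chi$ around a rectangle, so they sum to zero. Hence

$$\langle F(y+\delta,z)-F(y,z),\delta\rangle\le3C|\delta|-\lambda|\delta|^2.$$

*Step 2: transport of $\omega$.* Let $(B^y,B^z)$ be a Brownian motion with covariance $a$. Put $Z_t=z+B^z_t$ and

$$Y_t(y)=y+\int_0^tF(Y_s(y),Z_s)\,ds+B^y_t.$$

For each noise path this is an ordinary differential equation with a smooth Lipschitz field. Thus $y\mapsto Y_t(y)$ is a diffeomorphism of $\mathbb R^2$, with Jacobian determinant

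$$j_t(y)=\exp\int_0^t(\partial_1F_1+\partial_2F_2)(Y_s(y),Z_s)\,ds.$$

By (7) and Itô's formula, $\omega(Y_t(y),Z_t)j_t(y)$ is a local martingale. It is bounded on bounded time intervals, so it is a martingale. For any disc $D$, a change of variables gives

$$\int_D|\omega(y,z)|\,dy\le\mathbb E\int_{Y_t(D)}|\omega(y,Z_t)|\,dy. \tag{8}$$

Step 1 gives $|Y_t(y)-Y_t(0)|\le3C/\lambda+e^{-\lambda t}|y|$. Beyond a deterministic time depending on $D$, the set $Y_t(D)$ therefore lies within distance $\rho=1+3C/\lambda$ of $Y_t(0)$. Since $D$ is arbitrary, (8) implies

$$m_*:=\sup_z\int_{\mathbb R^2}|\omega(y,z)|\,dy\le\pi\rho^2\|\omega\|_\infty<\infty.$$

*Step 3: the image of the disc has a random position.* We claim that there is $\theta<1$ such that

$$\mathbb P\{Y_t(0)\in O\mid Z\}\le\theta$$

for all $z$, all $t\ge1$ and all closed discs $O$ of radius $\rho$.

Write $B^y=\Pi B^z+B^\circ$, where $\Pi$ is a constant matrix and $B^\circ$ is a nondegenerate planar Brownian motion independent of $Z$. Condition on the path $Z$ and abbreviate $Y_s=Y_s(0)$. Fix a vector $e$ of length $3\rho$, and put $\widetilde Y_s=Y_s+(s-t+1)_+e$ for $s\le t$. Then $\widetilde Y$ solves the equation for $Y$ with $B^\circ$ replaced by $B^\circ+\int g_s\,ds$, where

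$$g_s=e\,\mathbf 1_{\{s>t-1\}}+F(Y_s,Z_s)-F(\widetilde Y_s,Z_s).$$

The process $g$ vanishes before time $t-1$ and is bounded by $3\rho(1+\operatorname{Lip}F)$. By Girsanov's theorem, $\widetilde Y$ has the law of $Y$ under a measure whose density has second moment at most a constant $c_0$. This constant depends only on $\rho$, $\operatorname{Lip}F$ and $a$.

Let $p=\mathbb P(Y_t\in O\mid Z)$. The discs $O$ and $O-e$ are disjoint, so the Cauchy–Schwarz inequality gives

$$p^2\le c_0\,\mathbb P(Y_t\in O-e\mid Z)\le c_0(1-p).$$

This proves the claim.

*Step 4: conclusion.* For large $t$, (8) and Step 3 give

$$\int_D|\omega(y,z)|\,dy\le\mathbb E\int_{\mathbb R^2}|\omega(y,Z_t)|\;\mathbb P\{|Y_t(0)-y|\le\rho\mid Z\}\,dy\le\theta m_*.$$

Taking the supremum over $D$ and $z$ yields $m_*\le\theta m_*$. Thus $m_*=0$. ∎

**Recursive removal of sinks.** Call $v$ *responsive* if there is no open interval $I$ such that all $\partial_uf_v$, $u\ne v$, vanish on $\{x:x_v\in I\}$. Every non-root task with a real-analytic mechanism is responsive. When a resting state is known, we place it at the origin.

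**Theorem 1 (Identifiability under unrecorded optimal treatment).** *Suppose that two admissible models have proportional effort matrices and the same observation law under Assumption 3. Suppose also that one of the following holds:*

- **(R)** $f(0)=f'(0)=0$.
- **(A)** $\partial_u\partial_wf_v\equiv0$ *whenever $u,v,w$ are distinct.*

*Then $\mathcal G=\mathcal G'$, and $\partial_uf_v=\partial_uf'_v$ for all $u\ne v$.*

*Under (R), each responsive task $v$ also has $f_v=f'_v$ and the same treatment rule in both models. With the normalization $\Gamma=\Gamma'$, its costs $q_v$ and $q'_v$ differ by a function of time alone.*

*Proof.* Take $\Gamma=\Gamma'=I$. By Lemma 1, $a=a'$ and $f-\nabla V=f'-\nabla V'=b$. Hence

$$V-V'=\psi(x)+c(t),\qquad\nabla\psi=f-f'.$$

Note that $f\cdot\nabla V-\frac12|\nabla V|^2=\frac12(|f|^2-|b|^2)$. Subtracting the two equations (3) gives

$$|f|^2-|f'|^2+\operatorname{tr}(a\nabla^2\psi)=2\sum_v(q'_v-q_v)-2\dot c(t). \tag{9}$$

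We maintain a set $R$, ancestral in both graphs, and a smooth function $\psi_R(x_R)$ with two properties. First, $f_c-f'_c=\partial_c\psi_R$ for $c\in R$. Second, the function

$$E_R=\sum_{c\in R}(f_c^2-f_c'^2)+\operatorname{tr}(a_{RR}\nabla^2\psi_R)$$

is additive. By (9), both hold for $R=\{1,\dots,k\}$. In what follows, both graphs are restricted to $R$. Let $v$ be a sink of $\mathcal G$.

*The task $v$ is a sink of $\mathcal G'$.* Suppose not. Let $u$ be the last child of $v$ in a topological order of $\mathcal G'$, and put $\omega=\partial_u\partial_v\psi_R$. We have $\partial_vf_u=0$ because $v$ is a sink of $\mathcal G$. We have $\partial_uf'_v=0$ because $\mathcal G'$ is acyclic. Therefore

$$\omega=\partial_uf_v=-\partial_vf'_u.$$

In particular, $\omega$ is bounded and not identically zero.

Among the $f_c$ with $c\in R$, only $f_v$ depends on $x_v$. Among the $f'_c$, only $f'_u$ can depend on both $x_u$ and $x_v$. Indeed, $f'_v$ does not depend on $x_u$, and a common child of $u$ and $v$ would be a child of $v$ later than $u$. Consequently,

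$$0=\partial_u\partial_vE_R=2\,\partial_v(f_v\,\omega)+2\,\partial_u(f'_u\,\omega)+\operatorname{tr}(a_{RR}\nabla^2\omega).$$

Lemma 2 applies with $y=(x_u,x_v)$ and $F=(f'_u,f_v)$. It gives $\omega\equiv0$, a contradiction.

*The task $v$ can be removed.* Since $v$ is a sink of both graphs,

$$\partial_v\partial_w\psi_R=\partial_v(f_w-f'_w)=0\qquad\text{for }w\in R\setminus\{v\}.$$

Thus $\varphi_v=f_v-f'_v=\partial_v\psi_R$ depends on $x_v$ alone. The task $v$ therefore has the same parents and direct effects in both models. Write $\psi_R=\psi_{R\setminus\{v\}}+\int_0^{x_v}\varphi_v$. Then

$$E_R=E_{R\setminus\{v\}}+2\varphi_vf_v-\varphi_v^2+a_{vv}\,\partial_v\varphi_v. \tag{10}$$

Under (A), $\partial_u\partial_w(\varphi_vf_v)=0$ for distinct $u,w\ne v$. So $E_{R\setminus\{v\}}$ is additive.

Under (R), apply $\partial_v\partial_w$ to (10), with $w\ne v$. This gives $\partial_v(\varphi_v\,\partial_wf_v)=0$. Since $\varphi_v(0)=0$, we obtain

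$$\varphi_v(x_v)\,\partial_wf_v(x)=0\qquad\text{for all }x\text{ and all }w\ne v. \tag{11}$$

Hence $\varphi_vf_v$ depends on $x_v$ alone, and $E_{R\setminus\{v\}}$ is again additive.

In both cases the recursion continues until $R$ is empty. This proves the first assertion.

Finally, assume (R) and let $v$ be responsive. By (11) and continuity, $\varphi_v\equiv0$. So $f_v=f'_v$, and the treatment rules $b_v-f_v$ agree. By (10) and (11), the left side of (9) is a sum of single-variable terms, and its term in $x_v$ is zero. Thus $q'_v-q_v$ does not depend on $x_v$. ∎

**Selection by survival.** In a *survivor model*, patients follow (1) with $U=0$ and a diagonal $a$, and Assumption 1 holds. They leave the cohort at the rate $\sum_vq_v(t,X_{v,t})\ge0$. Those present at time $T$ are retained with a probability depending on $X_T$, and only retained patients are observed. We require the probability $h(t,x)$ of retention from state $x$ at time $t$ to be positive and smooth.

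**Corollary 1.** *Suppose that two survivor models have the same observation law under Assumption 3, and that (R) or (A) holds. Then they have the same graph and direct effects.*

*Proof.* The function $h$ solves $\partial_th+\frac12\operatorname{tr}(a\nabla^2h)+f\cdot\nabla h=h\sum_vq_v$. By Doob's transform, retained patients have drift $f+a\nabla\log h$. The function $V=-\log h$ solves (3) with $\Gamma=a$, so the retained process is admissible. Lemma 1 gives $a=a'$, and Theorem 1 applies. ∎

**Remark on conditions (R) and (A).** They cannot both be omitted. Let $k=3$ and $a=\Gamma=I$. Take a nonzero smooth function $g(x_1,x_2)$ with compact support, and put

$$f=(-x_1,\ -x_2+\partial_2g,\ -x_3+h),\qquad f'=(-x_1-\partial_1g,\ -x_2,\ -x_3+h-1).$$

Here $h=-\frac12(f_1^2+f_2^2-f_1'^2-f_2'^2+\Delta g)$ is a compactly supported function of $(x_1,x_2)$. Both drifts satisfy Assumption 1. The function $V=g+x_3$ solves (3) for $f$ with the cost $x_3+\frac12$, and the treated drift is $f'$. So a treated system with the edge $1\to2$ has the law of an untreated system ($V'=q'=0$) with the edge $2\to1$.

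### A.2 Identifiability of the effort weights

**Proposition 1.**

*(a) Suppose that two admissible models have the same observation law under Assumption 3. Suppose that every task has at most $d$ neighbors in each graph, that $k>4d$, and that $\partial_ub_v\not\equiv0$ for all $u\ne v$. Then $\Gamma'$ is proportional to $\Gamma$.*

*(b) Fix an acyclic graph with a connected skeleton. For Lebesgue-almost every linear model on this graph with $\Gamma,Q\succ0$, all entries of $K$ are nonzero.*

*Proof.* (a) If $u$ and $v$ are not adjacent in $\mathcal G$, then

$$\gamma_u\,\partial_ub_v=-\gamma_u\gamma_v\,\partial_u\partial_vV=\gamma_v\,\partial_vb_u.$$

If they are adjacent in neither graph, the outer equality also holds with $\Gamma'$. Since $\partial_ub_v\not\equiv0$, it follows that $\gamma'_u/\gamma_u=\gamma'_v/\gamma_v$.

Suppose that this ratio is not constant over tasks. Then one of its nonempty level sets has at most $k/2$ members. Each member must be adjacent, in one of the two graphs, to all tasks outside the set. There are at least $k/2>2d$ such tasks, a contradiction.

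(b) The parameter set is open and convex if edge weights are allowed to vanish. The derivative of (4) in $P$ is the invertible map $D\mapsto K^\top D+DK$, so $P$ and $K$ are real-analytic in the parameters. It suffices to show that no entry of $K$ vanishes identically.

Set all weights outside a path between the two tasks concerned to zero. This reduces the problem to an arbitrarily oriented path $0,1,\dots,m$. We prove by induction that $P_{0m}$ and $K_{m0}$ are not identically zero. For $m=0$, we have $P_{00}>0$ and $K_{00}<0$.

For the induction step, choose parameters on $0,\dots,m-1$ whose matrices satisfy $P^\circ_{0,m-1}\ne0$ and $K^\circ_{m-1,0}\ne0$. Attach task $m$ by an edge of weight $\varepsilon$. At $\varepsilon=0$, put

$$\nu=P_{mm}>0,\qquad\mu=-A_{mm}+\gamma_m\nu,\qquad p=\frac{d}{d\varepsilon}(P_{im})_{i<m}.$$

Differentiating column $m$ of (4) gives

$$(\mu I-K^{\circ\top})\,p=\begin{cases}\nu\,e_{m-1}&\text{if }m-1\to m,\\P^\circ e_{m-1}&\text{if }m\to m-1.\end{cases}$$

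Let $A_{mm}\to-\infty$, so that $\mu\to\infty$. In the first case,

$$p_0=\nu\{\mathbf 1_{\{m=1\}}\,\mu^{-1}+K^\circ_{m-1,0}\,\mu^{-2}+O(\mu^{-3})\}.$$

In the second case, $p_0=P^\circ_{0,m-1}\,\mu^{-1}+O(\mu^{-2})$. So $p_0\ne0$ for large $\mu$, and $P_{0m}\not\equiv0$.

Since $K_{m0}=A_{m0}-\gamma_mP_{0m}$, this also settles $K_{m0}$, unless $m=1$ and the edge is $0\to1$. In that case the derivative of $K_{10}$ at $\varepsilon=0$ is $1-\gamma_1\nu/(\mu-K^\circ_{00})$, which is positive. ∎

### A.3 Identifiability with untreatable tasks

The *sign* of a directed path is the sign of the product of its edge weights. Ancestors of a task are distinct from it.

**Theorem 2 (Partially treatable linear models).** *Suppose that two linear models have proportional diagonal effort matrices $\Gamma,\Gamma'\succeq0$ and the same observation law under Assumption 3. Suppose that each non-root $v$ of $\mathcal G$ has an ancestor $w$ with $\gamma_w>0$, such that all directed paths from $w$ to $v$ have the same sign. Then $A$ and $A'$ agree, except possibly at the diagonal entries of roots.*

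*Proof.* Take $\Gamma=\Gamma'$. Lemma 1 does not use positivity of $\Gamma$, so $K=K'$. Put $D=P-P'$. The two Riccati equations can be written as

$$A^\top P+PK+Q=0,\qquad K^\top P'+P'A'+Q'=0.$$

Since $P(A'-K)=P\Gamma P'=(A-K)^\top P'$, they give

$$A-A'=\Gamma D,\qquad A^\top D+DA'\ \text{is diagonal}. \tag{12}$$

Suppose that (12) holds for the principal submatrices on a set $R$ that is ancestral in both graphs. We omit $R$ from the notation. Let $v$ be a sink of $\mathcal G$, let $r=De_v$, and let $\delta$ be the $v$th diagonal entry of $A^\top D+DA'$. Row $v$ of this matrix gives

$$r^\top=-\delta\,e_v^\top(|A_{vv}|I-A')^{-1}.$$

Hence $r$ is supported on $v$ and its ancestors in $\mathcal G'$. An edge $v\to u$ of $\mathcal G'$ would give $0\ne A'_{uv}=-\gamma_ur_u$, and thus a cycle in $\mathcal G'$. So $v$ is a sink of both graphs, and $\gamma_ur_u=0$ for all $u\ne v$.

Column $v$ now gives

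$$r^\top=-\delta\,e_v^\top(|A'_{vv}|I-A)^{-1}.$$

If $v$ is a root of $\mathcal G$, then $r$ is a multiple of $e_v$. Otherwise, take $w$ as in the statement. The $(v,w)$ entry of this inverse is a sum over directed paths from $w$ to $v$, and each term has the sign of its path. The entry is therefore nonzero. Since $r_w=0$, we get $\delta=0$ and $r=0$.

In both cases row $v$ of $A$ agrees with that of $A'$ as claimed. Moreover, $D_{vu}=0$ for $u\ne v$, so (12) holds on $R\setminus\{v\}$. Recursion completes the proof. ∎

### A.4 Identifiability of delayed mechanisms

**Theorem 3 (Treated process convolutions).** *Suppose that two delayed models have proportional effort matrices and the same spectral density. Suppose that each non-root $v$ of $\mathcal G$ has a nonzero incoming kernel $\beta_{vw}$ of constant sign. Then $\beta_{vu}=\beta'_{vu}$ for all $u\ne v$, and $\lambda_v=\lambda'_v$ for every non-root $v$.*

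*Proof.* Take $\Gamma=I$, and use the same symbol for a kernel and its Laplace transform. On the imaginary axis, call a function *causal* if it is the transform of an $L^2$ kernel supported on $[0,\infty)$. Define *anticausal* with $(-\infty,0]$ instead. Only zero is both.

Put $m_v(s)=s+\lambda_v$ and $M=\operatorname{diag}(m_v)-\beta$. By acyclicity, $M^{-1}$ is bounded and causal. The treated filter is $H=M^{-1}J$, where $J=I+\kappa$, and the spectral density is $HaH^*$.

*Optimality.* The cost is proportional to $\int\operatorname{tr}\{(H^*QH+\kappa^*\kappa)a\}$. This is a coercive, strictly convex quadratic in $\kappa$. Since $a$ is invertible, its first-order condition says that

$$\Xi=M^{-*}QH+\kappa$$

is anticausal. Now

$$J^*(I+M^{-*}QM^{-1})J-I=J^*(I+\Xi)-I=\kappa^*+\Xi+\kappa^*\Xi.$$

The right side is the transform of a locally integrable function supported on $(-\infty,0]$. The left side is Hermitian, so this function is also supported on $[0,\infty)$. Both sides therefore vanish. It follows that

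$$(HH^*)^{-1}=M^*M+Q,\qquad J^{-1}=I+\Xi^*, \tag{13}$$

and that $J$ and $J^{-1}$ are bounded.

*The spectral density determines $H$.* Let $\mathcal A$ be the set of matrix functions equal to $I$ plus a bounded causal function. It is closed under multiplication. It contains $J^{\pm1}$, $(J')^{\pm1}$, $M'M^{-1}=I+(M'-M)M^{-1}$, and likewise $MM'^{-1}$. Hence $O=H'^{-1}H$ and its inverse belong to $\mathcal A$.

Equality of the spectral densities gives $Oa=a'O^{-*}$, that is,

$$(O-I)a-a'(O^{-1}-I)^*=a'-a.$$

The left side is square-integrable, so $a=a'$. Then $(O-I)a$ is both causal and anticausal, so $H=H'$. By (13), $M^*M-M'^*M'$ is diagonal.

*Removal of sinks.* Suppose that this last property holds for the principal submatrices of $M$ and $M'$ on a set $R$ that is ancestral in both graphs. Let $v$ be a sink of $\mathcal G$ in $R$. If it has children in $\mathcal G'$ within $R$, let $u$ be the last in a topological order. Entry $(v,u)$ gives $\overline{m_v}\,\beta_{vu}=\overline{\beta'_{uv}}\,m'_u$, or

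$$\beta_{vu}/m'_u=\overline{\beta'_{uv}/m_v}.$$

The left side is causal and the right side is anticausal. Thus $\beta'_{uv}=0$, a contradiction.

So $v$ is a sink of both graphs. For $w\in R\setminus\{v\}$, entry $(v,w)$ gives

$$(\lambda_v-s)\,\beta_{vw}(s)=(\lambda'_v-s)\,\beta'_{vw}(s)$$

on the imaginary axis, and hence in the right half-plane. If $v$ is a root of $\mathcal G$, all the $\beta'_{vw}$ vanish. Otherwise, take $s=\lambda'_v$ and a nonzero kernel of constant sign. Then $\beta_{vw}(\lambda'_v)\ne0$, so $\lambda_v=\lambda'_v$, and all incoming kernels agree.

Row $v$ thus contributes equally to the two products on $R\setminus\{v\}$, and the recursion continues. ∎

### A.5 Finite-sample graph recovery

**Setting.** Consider a linear model with $\Gamma=I$, with $A_{vv}\le-\lambda<0$, and with edge weights of modulus at least $\alpha$. We observe $n$ independent patients under Assumption 3. They follow the stationary process with a stable drift matrix $\widetilde K$, which may differ from the optimal $K$. Let $\Sigma$ be its covariance matrix.

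Let $L\ge\max(1,\alpha)$ be such that the following hold.

1. The absolute row and column sums of $A$, $K$, $\widetilde K$ and $\Sigma^{-1}$ are at most $L$.
2. Every measurement has variance at most $L$.
3. For all $v,u$, let $\tau_{vu}$ be the time of measurement 1 of $v$ minus the time of measurement 2 of $u$. It has a known density $p_{vu}$, which is at least $1/L$ on $[0,1/L]$.

Write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

**Theorem 4 (Polynomial-time recovery).** *In this setting, suppose that $\|\widetilde K-K\|_{\max}\le\lambda\alpha/(32L)$, and let $0<\delta<1$. There is a polynomial-time estimator, using $\lambda,\alpha,L$, that returns $\mathcal G$ with probability at least $1-\delta$ whenever*

$$n\ \ge\ c_1\,\frac{L^{14}}{\lambda^2\alpha^2}\,\log^8\!\Big(\frac{2L^5}{\lambda\alpha}\Big)\,\log\frac{2k}{\delta},$$

*where $c_1$ is a universal constant.*

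*Proof.* Put $\eta=\lambda\alpha/(128L^3)$.

*Moments.* For $\tau\ge0$, the covariance function is $S(\tau)=e^{\widetilde K\tau}\Sigma$. We estimate its value $S_0=\Sigma$ and its right derivative $S_1=\widetilde K\Sigma$ at zero.

Let $m\ge2$ be the smallest integer with $L^2m^4/m!\le\eta/2$. Then $m=O(\log(L^2/\eta))$. Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put

$$W_i=\sum_{j<m}\ell_j^{(i)}(0)\,\ell_j,\qquad i=0,1.$$

Integration against $W_i$ returns the $i$th derivative at zero of any polynomial of degree below $m$. The bounds $|\ell_j|\le\sqrt{2j+1}$ and $|\ell_j^{(1)}(0)|=j(j+1)\sqrt{2j+1}$ give $|W_i|\le m^4$.

Let $y_{v1}$ and $y_{u2}$ be the two measurements that define $\tau_{vu}$. Define $(\widehat S_i)_{vu}$ as the cohort average of

$$y_{v1}\,y_{u2}\;\frac{L^{i+1}W_i(L\tau_{vu})}{p_{vu}(\tau_{vu})}\;\mathbf 1_{\{0\le\tau_{vu}\le1/L\}}.$$

Its mean is $L^i\int_0^1W_i(s)S_{vu}(s/L)\,ds$. Since $\|S^{(m)}(\tau)\|_{\max}=\|\widetilde K^mS(\tau)\|_{\max}\le L^{m+1}$, Taylor's formula bounds the bias by $L^2m^4/m!\le\eta/2$.

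Each summand has subexponential norm $\sigma=O(L^4m^4)$. Bernstein's inequality [19, Theorem 2.8.1] bounds the probability of a deviation $t$ of the average by $2\exp\{-cn\min(t^2/\sigma^2,t/\sigma)\}$. A union bound over the $2k^2$ entries shows that, with probability at least $1-\delta$,

$$\|\widehat S_i-S_i\|_{\max}\le\eta,\qquad i=0,1.$$

We work on this event.

*Drift.* By linear programming, find $\widehat K$ with absolute row and column sums at most $L$ and

$$\|\widehat K\widehat S_0-\widehat S_1\|_{\max}\le2L\eta.$$

The matrix $\widetilde K$ is feasible. Any feasible $\widehat K$ satisfies $\|(\widehat K-\widetilde K)\Sigma\|_{\max}\le L\eta+2L\eta+\eta\le4L\eta$. Multiplying by $\Sigma^{-1}$ gives $\|\widehat K-\widetilde K\|_{\max}\le4L^2\eta$. Therefore

$$\|\widehat K-K\|_{\max}\le\varepsilon:=\frac{\lambda\alpha}{16L}.$$

*Graph.* Run Algorithm 1, and put $\Omega=A-A^\top$. Since $\lambda\le L$, we have $2\varepsilon<\alpha/2$. So $\widehat\Omega$ has the support and signs of $\Omega$. Its entries have error at most $2\varepsilon$, and $|\widehat\Omega_{vu}|\le2|\Omega_{vu}|$.

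Suppose that only sinks have been removed so far. For distinct $u,w\in R$, put $N^R_{uw}=\sum_{c\in R}A_{cu}A_{cw}$. By (5), the initial value of $\widehat N_{uw}$ is within $2L\varepsilon$ of $\sum_cA_{cu}A_{cw}$. For each removed task $c$, we have $\Omega_{cu}=A_{cu}$ and $\Omega_{cw}=A_{cw}$. The subtractions therefore add an error of at most

$$\sum_c2\varepsilon\,(2|A_{cw}|+|A_{cu}|)\le6L\varepsilon.$$

Hence $|\widehat N_{uw}-N^R_{uw}|\le8L\varepsilon<\lambda\alpha$, however many tasks have been removed.

If $v$ is a sink in $R$ and $u$ is a neighbor of $v$ in $R$, then

$$\Omega_{vu}=A_{vu},\qquad N^R_{vu}=A_{vv}A_{vu}.$$

These have opposite signs. If $v$ is not a sink and $u$ is its last child in $R$ in a topological order, then

$$\Omega_{vu}=-A_{uv},\qquad N^R_{vu}=A_{uu}A_{uv}.$$

These have the same sign. In both cases $|N^R_{vu}|\ge\lambda\alpha$, so the estimated signs are correct. Step 2 of Algorithm 1 thus accepts exactly the sinks and assigns them their true parents. ∎

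## References

1. Lerner I, Feydy J, Kalimouttou A, Burgun A, Bach F. Differentiable latent structure discovery for interpretable forecasting in clinical time series. arXiv:2604.27967; 2026.
2. Forssell U, Ljung L. Closed-loop identification revisited. Automatica. 1999;35:1215–1241.
3. Geadah V, Arbelaiz J, Ritz H, Daw ND, Cohen JD, Pillow JW. Inferring system and optimal control parameters of closed-loop systems from partial observations. arXiv:2502.15014; 2025.
4. Sokol A, Hansen NR. Causal interpretation of stochastic differential equations. Electron J Probab. 2014;19.
5. Anderson BDO, Moore JB. Optimal Control: Linear Quadratic Methods. Prentice Hall; 1990.
6. Yu M, Ni YH. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932; 2026.
7. Boeken P, Mooij JM. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140; 2026.
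8. Schwank R, Drton M. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467; 2026.
9. Schneider N, Manten G, Kilbertus N. Conservative continuous-time treatment optimization. arXiv:2603.16789; 2026.
10. Blom T, Mooij JM. Causality and independence in perfectly adapted dynamical systems. J Causal Inference. 2023;11.
11. McLeay M, Tenreyro S. Optimal inflation and the identification of the Phillips curve. NBER Macroeconomics Annual. 2020;34:199–255.
12. Zheng Y, Tang Z, Qiu Y, Schölkopf B, Zhang K. Detecting and identifying selection structure in sequential data. ICML; 2024.
13. Kalman RE. When is a linear control system optimal? J Basic Eng. 1964;86:51–60.
14. Clark JMC. A local characterization of reciprocal diffusions. In: Applied Stochastic Analysis. Gordon and Breach; 1991. p. 45–59.
15. Fleming WH. Exit probabilities and optimal stochastic control. Appl Math Optim. 1978;4:329–346.
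16. Elworthy KD, Rosenberg S. Homotopy and homology vanishing theorems and the stability of stochastic flows. Geom Funct Anal. 1996;6:51–78.
17. Ghoshal A, Honorio J. Learning linear structural equation models in polynomial time and sample complexity. AISTATS; 2018.
18. Han F, Lu H, Liu H. A direct estimation of high dimensional stationary vector autoregressions. J Mach Learn Res. 2015;16:3115–3150.
19. Vershynin R. High-Dimensional Probability. Cambridge University Press; 2018.
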